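# Projected Least-Squares Process Tomography with Single-Qubit Operations at the Optimal Dimension Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surawy-Stepney, Kahn, Kueng and Guţă proved that a channel of Kraus rank $r$ in dimension $d=2^k$ can be estimated to Frobenius accuracy $\epsilon$ from $\tilde O(rd^{3.17}/\epsilon^2)$ single-qubit Pauli experiments. With entangled measurements their bound is $\tilde O(rd^2/\epsilon^2)$. We close this gap in the exponent for low-rank channels. Our procedure uses product input states and adaptively chosen single-qubit measurements, and needs no ancilla. For every $\alpha>0$ its sampling complexity is $\mathrm{poly}(r)\,d^{2+\alpha}/\epsilon^2$. For every fixed rank it is $d^2\,\mathrm{polylog}(d)/\epsilon^2$. We show that the exponent $2$ is optimal. We also show that no estimator based on the original Pauli data has an exponent below $2.33$ once $r\geq3$.

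## 1 Introduction

Quantum process tomography (QPT) reconstructs an unknown channel from repeated preparations and measurements. Its cost grows exponentially with the number $k$ of qubits, at a rate that depends on the operations available to the experimenter. Single-qubit operations are of particular interest, since entangling gates are usually what one wants to test.

The projected least-squares (PLS) method was developed for states in [1] and extended to channels in [2]. Let the Choi matrix have rank $r$, and let $d=2^k$. Theorem 1 of [2] guarantees Frobenius error $\epsilon$ with confidence $1-\eta$ from

$$
O\!\left(\frac{r\,d^{\log_2 9}}{\epsilon^2}\ln\frac d\eta\right)\quad\text{or}\quad O\!\left(\frac{r\,d^{2}}{\epsilon^2}\ln\frac d\eta\right)\tag{1}
$$

samples. The first bound is for single-qubit Pauli experiments, with $\log_29\approx3.17$. The second is for mutually unbiased bases (MUB), which require entangling gates.

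Later work has largely settled the case of global measurements, including the diamond norm [3, 4]. For single-qubit measurements the two extreme ranks are understood. General $n$-qubit states need about $10^n/\epsilon^2$ copies in trace norm [5]. Grewal, Gupta, He, Sen and Singhal [6] showed that pure states need only $\tilde O(2^n/\epsilon^2)$ copies, which gives exponent $2$ for ancilla-assisted QPT when $r=1$. For $r\ge2$ we know of no earlier bound with exponent $2$ and accuracy dependence $\epsilon^{-2}$. The recent refinement [7] of PLS, for example, keeps the exponent $3.17$ for Pauli data.

Here we prove that single-qubit operations reach the MUB exponent for all ranks $r=d^{o(1)}$. The procedure has two stages. The first finds an $r$-dimensional subspace carrying all but a fraction $\epsilon$ of the trace of the Choi matrix. It adapts the bottom-up reconstruction of [6]. This stage can miss coherences of size $\sqrt\epsilon$ between the subspace and its complement. The second stage estimates them by weighted least squares, and the result is projected onto the set of Choi matrices.

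The main new ingredient is Lemma 1. It states that a low-rank operator, even one with vector-valued entries, cannot be hidden from adaptive single-qubit measurements at an exponential rate. Its proof uses bases that are unbiased for two states at once, an idea of Gupta, He and O'Donnell [8]. We combine measurements through matrix multiplicative weights [9], which Chen and Oufkir [4] have used in QPT to select input states.

**Roadmap.** Section 2 fixes notation and the measurement model. Section 3 defines the procedure and the estimator. Section 4 states the lemma that supplies the measurements. Section 5 gives the error bounds and lower bounds. All proofs are in the appendices.

## 2 Background

The Choi matrix of a $k$-qubit channel $\mathcal C$ is $\Phi=(\mathcal C\otimes\mathcal I)(\Omega)$, where $\Omega$ is maximally entangled. It is a state of $n=2k$ qubits, $k$ of the system and $k$ of the ancilla. We write $\mathcal H$ for their Hilbert space and $D=d^2$ for its dimension. Choi matrices form a closed convex set $\mathcal{CPTP}$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

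A *measurement tree* $\mathcal T$ is a complete binary tree of depth $n$. Each inner node specifies a qubit not yet measured and an orthonormal basis for it. Its two children correspond to the two outcomes. On every path we require the ancilla qubits to precede the system qubits.

A node $x$ of depth $|x|$ defines a projector $P_x$ on $\mathcal H$. It projects the measured qubits onto the observed product vector $|x\rangle$ and acts as the identity on the others. The leaves $\omega$ form an orthonormal basis of $\mathcal H$. We write $x\prec\omega$ if $x$ is an inner node on the path to $\omega$.

The ordering makes the ancilla unnecessary. Its marginal is maximally mixed, so its outcomes are fair coins. Given the ancilla outcome $|a\rangle$, the system is in the state $\mathcal C(|a\rangle\langle a|^\top)$. One may therefore toss the coins classically, prepare the product state $|a\rangle\langle a|^\top$, apply $\mathcal C$, and measure the output qubits one by one. All our upper bounds thus hold for both direct and ancilla-assisted QPT.

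We shall also apply trees to operators $\Delta:\mathcal H\otimes\mathbb C^M\to\mathcal H$. Then $\langle\omega|\Delta|\omega\rangle$ is a row vector of length $M$, and we set

$$
\|\Delta\|_{\mathcal T}=\sum_\omega\big\|\langle\omega|\Delta|\omega\rangle\big\|_2 .
$$

Let $\kappa=\kappa(k,r)\in(0,1]$ be any number such that

$$
\max_{\mathcal T}\|\Delta\|_{\mathcal T}\geq\kappa\|\Delta\|_2\qquad\text{for all }M\text{ and all }\Delta\text{ of rank at most }r.\tag{2}
$$

Section 4 provides admissible values of $\kappa$.

## 3 Experimental procedure and least-squares estimator

The procedure takes a rank bound $r\le D$, an accuracy $\epsilon$ and a failure probability $\eta$. Put

$$
J=\left\lceil\frac{40n^2r^{3/2}}{\kappa^2}\right\rceil,\qquad
\delta=\frac{\epsilon}{16\sqrt{Jn^3r^{3/2}}},\qquad
\eta'=\frac{\eta}{(J+1)n}.\tag{3}
$$

The analysis allows a small departure from exact low rank. We assume

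$$
\Phi=\Phi'+T,\qquad \Phi',T\geq0,\qquad \operatorname{rank}\Phi'\le r,\qquad \operatorname{Tr}T\le\delta.\tag{4}
$$

### 3.1 Estimating small blocks

Every experiment follows a tree for $t$ steps and then measures each remaining qubit in a uniformly random Pauli basis.

**Proposition 1.** *Fix a tree, a depth $t<n$, and projectors $G_x\le P_x$ of rank at most $2r$ for the nodes of depth $t$. From $O(r^2D\delta^{-2}\ln(2/\eta'))$ experiments one can compute Hermitian matrices $B_x=G_xB_xG_x$ such that, with probability at least $1-\eta'$,*

$$
2^t\sum_{|x|=t}\|E_x\|_2^2\le\delta^2,\qquad E_x:=B_x-G_x\Phi G_x.\tag{5}
$$

We use this proposition $(J+1)n$ times, each time with fresh samples.

### 3.2 Stage 1: the approximate support

Take the tree that measures all qubits in the computational basis. At the leaves set $Q_\omega=P_\omega$. For $t=n-1,\dots,0$, apply Proposition 1 with $G_x=Q_{x0}+Q_{x1}$. Let $Q_x\le G_x$ project onto $r$ leading eigenvectors of $B_x$ within the range of $G_x$. If $\operatorname{rank}G_x\le r$, take $Q_x=G_x$.

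Call the projector at the root $Q$. Write $Q=UU^\dagger$, with an isometry $U:\mathbb C^r\to\mathcal H$, and $Q^\perp=\mathbb 1-Q$.

**Proposition 2.** *If (5) holds at every depth, then $\operatorname{Tr}(\Phi Q^\perp)\le3n\sqrt r\,\delta$.*

We decompose the Choi matrix as

$$
\Phi=Q\Phi Q+UA+A^\dagger U^\dagger+\Lambda,\qquad A=U^\dagger\Phi Q^\perp,\qquad\Lambda=Q^\perp\Phi Q^\perp.\tag{6}
$$

The root matrix $B_{\rm root}$ of Stage 1 estimates the first term, and $\Lambda$ is small. It remains to estimate the $r\times D$ matrix $A$.

### 3.3 Stage 2: the coherences

This stage has $J$ rounds. Consider a round that uses a tree $\mathcal T$. Let $\Pi_x$ project onto the range of $P_xU$. For inner nodes put

$$
G_x=\Pi_{x0}+\Pi_{x1},\qquad W_x=G_x-\Pi_x .
$$

Since $P_xU=P_{x0}U+P_{x1}U$, we have $\Pi_x\le G_x$, so $W_x$ is a projector. Apply Proposition 1 at each depth. From the resulting matrices $B_x$ compute

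$$
y(\omega)=\sum_{x\prec\omega}\langle\omega|\Pi_xB_xW_x|\omega\rangle,\qquad
q(\omega)=\sum_{x\prec\omega}w_x\langle\omega|G_x|\omega\rangle,\qquad
w_x=2^{-|x|}+\frac{\|W_xB_xW_x\|_2}{\delta}.
$$

The number $y(\omega)$ estimates $\langle\omega|UA|\omega\rangle$, and it will receive the weight $1/q(\omega)$. The root term gives $q(\omega)\ge\langle\omega|Q|\omega\rangle$. Leaves with $q(\omega)=0$ therefore have $\langle\omega|U=0$, and we omit them. Define a positive operator $K$ on the Hilbert space of $r\times D$ matrices by

$$
\langle Z,KZ\rangle=\sum_\omega\frac{|\langle\omega|UZ|\omega\rangle|^2}{q(\omega)}.
$$

**Proposition 3.** *We have $0\le K\le\mathbb 1$. If (5) holds throughout Stage 1 and the current round, then*

$$
\sum_\omega q(\omega)\le10nr^{3/2},\qquad
\sum_\omega\frac{|y(\omega)-\langle\omega|UA|\omega\rangle|^2}{q(\omega)}\le32n^3r^{3/2}\delta^2.
$$

Write $y_i,q_i,K_i$ for the quantities of round $i$. To choose the tree for that round, form the density matrix

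$$
\gamma_i\propto\exp\Big(-\sum_{j<i}K_j\Big).
$$

Decompose it as $\gamma_i=\sum_{m=1}^M|Z_m\rangle\langle Z_m|$, where the $Z_m$ are $r\times D$ matrices. The operator $\Delta_i=\sum_mUZ_m\otimes\langle m|$ has rank at most $r$ and Frobenius norm one. By (2) we can choose $\mathcal T_i$ with

$$
\|\Delta_i\|_{\mathcal T_i}\ge\kappa.\tag{7}
$$

### 3.4 The estimator

Solve the weighted least-squares problem

$$
\hat A\in\operatorname*{argmin}_Z\sum_{i=1}^J\sum_\omega\frac{|y_i(\omega)-\langle\omega|UZ|\omega\rangle|^2}{q_i(\omega)},
$$

where the inner sum runs over the leaves of $\mathcal T_i$. Put

$$
\hat\Phi_{LS}=QB_{\rm root}Q+U\hat A+\hat A^\dagger U^\dagger .
$$

The final estimator $\hat\Phi$ is the Frobenius projection of $\hat\Phi_{LS}$ onto $\mathcal{CPTP}$.

## 4 Choice of measurement trees

For arbitrary operators, the elementary bound in (2) loses a constant factor at each qubit. Low rank removes almost all of this loss.

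**Lemma 1.** *Inequality (2) holds with either of the following values.*

*(a) For any integer $L\ge20$,*

$$
\kappa=e^{-\beta n}\,4^{-m_0},\qquad\beta=\frac{6\ln L}{L},\qquad m_0=\lceil\ln 2r\rceil\,L^{2L^2+4}.
$$

*(b) $\kappa=(2k)^{-C(r)}$, where $C(r)$ depends only on $r$.*

For fixed $L$, the factor $4^{m_0}$ is polynomial in $r$.

To prove (a), we condition on a small set of qubits. After this conditioning, a much larger block has a product basis in which both the row index and the column index of $\Delta$ are nearly uniform. A matrix transport inequality then shows that low rank forces substantial weight onto entries near the diagonal. Single-qubit measurements detect such entries at little cost.

## 5 Error bounds and sampling complexities

**Theorem 1.** *There is a function $F(k,r)$ with the following properties.*

*(i) For every $\alpha>0$ there is a constant $c(\alpha)$ such that $F(k,r)\le(2r)^{c(\alpha)}d^{\alpha}$ for all $k$ and $r$.*

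*(ii) For every $r$ there is a constant $c'(r)$ such that $F(k,r)\le(2k)^{c'(r)}$ for all $k$.*

*(iii) Given $r$, $N$ and $\epsilon\in(0,1)$, there is a procedure with at most $N$ channel uses, product inputs and adaptive single-qubit measurements, whose output $\hat\Phi\in\mathcal{CPTP}$ satisfies*

$$
\Pr\big[\|\hat\Phi-\Phi\|_2>\epsilon\big]\le2\exp\left(-\frac{N\epsilon^2}{F(k,r)\,d^2}\right)\tag{8}
$$

*for every Choi matrix of rank at most $r$. Run at accuracy $\epsilon/(2\sqrt r)$, it satisfies*

$$
\Pr\big[\|\hat\Phi-\Phi\|_1>\epsilon\big]\le2\exp\left(-\frac{N\epsilon^2}{4r\,F(k,r)\,d^2}\right).\tag{9}
$$

*Bound (8) also holds if the eigenvalues of $\Phi$ beyond the $r$ largest sum to at most $\epsilon/F(k,r)$.*

**Corollary 1.** *Accuracy $\epsilon$ with confidence $1-\eta$, in either the Frobenius or the trace norm, is achieved with*

$$
N=\begin{cases}
d^{2}\,\mathrm{polylog}(d)\;\epsilon^{-2}\ln(2/\eta)&\text{for fixed }r,\\[2pt]
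d^{2+o(1)}\,\epsilon^{-2}\ln(2/\eta)&\text{for }r=d^{o(1)}.
\end{cases}
$$

Compared with the Pauli bound in (1), this saves a factor $(9/4)^{k-o(k)}$ at every accuracy. By (i), an exponential saving persists for all $r\le d^{c_0}$, with an absolute constant $c_0>0$.

The next theorem shows that the exponent cannot be lowered, and that the measurements of [2] had to be changed to reach it.

**Theorem 2.** *For a sequence of procedures with $N$ channel uses, let $R_N(r)$ be the supremum of $\mathbb E\|\hat\Phi-\Phi\|_2^2$ over Choi matrices of rank at most $r$.*

*(a) Suppose each experiment uses the channel once, with an arbitrary input, ancilla and finite-outcome measurement chosen from earlier classical outcomes. Then $\liminf_N NR_N(r)\ge d^2/4$ for all $r\ge1$.*

*(b) Suppose the data come from either Pauli scenario of [2], in which all settings are used uniformly. Then $\liminf_N NR_N(r)\ge\frac19(81/16)^k\geq\frac19d^{2.33}$ for all $r\ge3$.*

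## 6 Conclusions and outlook

For channels of rank $d^{o(1)}$, entangling operations in the tomography protocol do not improve the dimension exponent. Adaptive single-qubit operations already attain the optimal value $2$, together with the rate $\epsilon^{-2}$.

The result has costs that PLS does not. It needs a rank bound, arbitrary single-qubit bases, and feed-forward between the output qubits. The constants $c(\alpha)$ and $c'(r)$ are very large, so we claim no gain at current system sizes. For ranks near $d^2$, the bounds of [2, 5] remain better. The optimal dependence on $r$ and the necessity of feed-forward are left open.

# Appendix

## A Proofs of the propositions in Section 3

### A.1 Proof of Proposition 1

We first derive a known variance bound for Pauli measurements (see [10]). On one qubit, the outcome $(s,o)\in\{x,y,z\}\times\{\pm1\}$ has POVM element $M_{s,o}=(\mathbb 1+o\sigma_s)/6$ and unbiased estimator $X_{s,o}=(\mathbb 1+3o\sigma_s)/2$. Regard $X_{s,o}$ as a vector in the normalised Pauli basis $e_0,e_x,e_y,e_z$. Then

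$$
\sum_{s,o}M_{s,o}\otimes|X_{s,o}\rangle\langle X_{s,o}|
=\frac12\Big[\mathbb 1\otimes e_0e_0^\dagger+\sum_s\sigma_s\otimes(e_0e_s^\dagger+e_se_0^\dagger)+3\,\mathbb 1\otimes\sum_se_se_s^\dagger\Big].
$$

The off-diagonal block inside the bracket has norm $\sqrt3$. The whole operator therefore has norm at most $\frac12\left\|\begin{pmatrix}1&\sqrt3\\\sqrt3&3\end{pmatrix}\right\|_\infty=2$. By taking tensor powers, the product estimator $X$ on $m$ qubits satisfies

$$
\mathbb E|\operatorname{Tr}(OX)|^2\le2^m\|O\|_2^2
$$

for every state and every matrix $O$.

Suppose an experiment reaches the node $x$ and gives $X$ on the other $n-t$ qubits. Let $Y$ be the tuple with entry $2^{t/2}G_x(|x\rangle\langle x|\otimes X)G_x$ in position $x$ and zeros elsewhere. Its mean is $(2^{t/2}G_x\Phi G_x)_x$. Each block has at most $4r^2$ entries in an orthonormal basis, so

$$
\mathbb E\|Y\|_2^2\le2^t\sum_x\operatorname{Tr}(\Phi P_x)\,4r^2\,2^{n-t}=4r^2D.
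$$

Now use the standard median-of-means argument. An average of $\lceil144r^2D/\delta^2\rceil$ copies of $Y$ lies within $\delta/3$ of the mean with probability at least $3/4$. Form $\lceil8\ln(1/\eta')\rceil$ independent averages. By Hoeffding's inequality, a strict majority are this accurate with probability at least $1-\eta'$. Output any average that lies within $2\delta/3$ of a strict majority. On this event such an average exists, and it lies within $\delta$ of the mean. ∎

By Cauchy–Schwarz, (5) implies

$$
\sum_{|x|=t}\|E_x\|_2\le\delta.\tag{10}
$$

### A.2 Proof of Proposition 2

The sum over inner nodes telescopes: $Q^\perp=\sum_x(G_x-Q_x)$. Only nodes with $\operatorname{rank}G_x>r$ contribute.

At such a node, choose a rank-$r$ projector $Q_x^*\le G_x$ whose range contains that of $G_x\Phi'G_x$. Then $\operatorname{Tr}\Phi(G_x-Q_x^*)\le\operatorname{Tr}(TP_x)$. The definition of $Q_x$ gives $\operatorname{Tr}B_x(Q_x^*-Q_x)\le0$. Hence

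$$
\operatorname{Tr}\Phi(G_x-Q_x)\le\operatorname{Tr}(TP_x)+2\sqrt r\,\|E_x\|_2.
$$

By (4) and (10), each depth contributes at most $3\sqrt r\,\delta$. ∎

### A.3 Proof of Proposition 3

We have $|\langle\omega|UZ|\omega\rangle|^2\le\langle\omega|Q|\omega\rangle\,\|Z|\omega\rangle\|^2\le q(\omega)\|Z|\omega\rangle\|^2$. This gives $K\le\mathbb 1$.

Put

$$
\ell_x=\|W_x\Phi W_x\|_2,\qquad\hat\ell_x=\|W_xB_xW_x\|_2,\qquad g_x(\omega)=\langle\omega|G_x|\omega\rangle .
$$

Then $|\hat\ell_x-\ell_x|\le\|E_x\|_2$ and $\sum_\omega g_x(\omega)\le2r$.

The projectors $\Pi^{(t)}=\sum_{|x|=t}\Pi_x$ increase with $t$, starting from $\Pi^{(0)}=Q$. Their increments are $W^{(t)}=\sum_{|x|=t}W_x$. Thus the $W_x$ are orthogonal to each other and to $Q$. Proposition 2 and (10) give

$$
\sum_x\hat\ell_x\le\operatorname{Tr}(\Phi Q^\perp)+n\delta\le4n\sqrt r\,\delta.\tag{11}
$$

It follows that $\sum_xw_x\le5n\sqrt r$, which proves the bound on $\sum_\omega q(\omega)$.

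By (6), $\Phi W_x=UAW_x+\Lambda W_x$. For $x\prec\omega$ we have $\langle\omega|\Pi_xU=\langle\omega|U$. Therefore

$$
\sum_{x\prec\omega}\langle\omega|\Pi_xUAW_x|\omega\rangle=\langle\omega|UA(\Pi^{(n)}-Q)|\omega\rangle=\langle\omega|UA|\omega\rangle .
$$

The last step uses $AQ=0$, and the fact that either $\Pi^{(n)}|\omega\rangle=|\omega\rangle$ or $\langle\omega|U=0$.

Since $Q\Lambda=0$, the contribution of $\Lambda$ to $y(\omega)$ is $\sum_{s<t}\langle\omega|W^{(s)}\Lambda W^{(t)}|\omega\rangle$. As $\Lambda\ge0$, its modulus is at most

$$
n\sum_t\langle\omega|W^{(t)}\Lambda W^{(t)}|\omega\rangle\le n\sum_{x\prec\omega}\ell_x\,g_x(\omega).
$$

The contribution of $E_x$ has modulus at most $\|E_x\|_2\,g_x(\omega)$. Altogether,

$$
|y(\omega)-\langle\omega|UA|\omega\rangle|\le\sum_{x\prec\omega}c_xg_x(\omega),\qquad c_x=2n\|E_x\|_2+n\hat\ell_x .
$$

By Cauchy–Schwarz, the square of the right side is at most $q(\omega)\sum_{x\prec\omega}c_x^2g_x(\omega)/w_x$. The weighted error sum is therefore at most

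$$
2r\sum_x\frac{c_x^2}{w_x}\le2r\sum_x\Big(8n^2\,2^{|x|}\|E_x\|_2^2+2n^2\delta\,\hat\ell_x\Big)\le32n^3r^{3/2}\delta^2,
$$

by (5) and (11). ∎

## B Proof of Lemma 1

Conditioning in order to reduce correlations is a standard device [11, 12]. The martingale step in Lemma 3 is a matrix version of Marton's transport argument [13].

### B.1 Splitting a qubit

We work more generally with $a$ ancilla qubits and $b$ system qubits. The *available* qubits are the ancilla qubits if $a>0$, and the system qubits otherwise. Write $v(\Delta)=\max_{\mathcal T}\|\Delta\|_{\mathcal T}$, which is a seminorm. Let $\kappa_{a,b}$ be the infimum of $v(\Delta)/\|\Delta\|_2$ over all $M$ and all nonzero $\Delta$ of rank at most $r$. Clearly $\kappa_{0,0}=1$.

Choose a basis of an available qubit and form the four blocks $\Delta_{xy}=\langle x|\Delta|y\rangle$. They have rank at most $r$. Measuring this qubit first shows that

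$$
v(\Delta_{00})+v(\Delta_{11})\le v(\Delta).
$$

The same inequality in the bases $(|0\rangle\pm|1\rangle)/\sqrt2$ and $(|0\rangle\pm i|1\rangle)/\sqrt2$ gives $v(\Delta_{01}\pm\Delta_{10})\le v(\Delta)$. So each off-diagonal block also has value at most $v(\Delta)$.

Iterate this over a product basis of $t$ available qubits. For every $\lambda>0$ we obtain

$$
v(\Delta_{xy})\le v(\Delta),\qquad\sum_{x,y\in\{0,1\}^t}\lambda^{|x-y|}v(\Delta_{xy})\le(1+2\lambda)^tv(\Delta),\tag{12}
$$

where $|x-y|$ is the Hamming distance. One of the four single-qubit blocks has Frobenius norm at least $\|\Delta\|_2/2$. Hence **removing one available qubit costs at most a factor $2$ in $\kappa_{a,b}$**.

To *split* a qubit means to draw $(x,y)$ with probability $\|\Delta_{xy}\|_2^2/\|\Delta\|_2^2$ and replace $\Delta$ by $\Delta_{xy}$. This is a tool of the proof and is not performed in the experiment. For a distribution $p$ on $\{0,1\}^t$, write $\mathrm{KL}(p)=\sum_xp(x)\ln(2^tp(x))$.

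### B.2 A block with nearly uniform marginals

Put $\rho=\lceil\ln2r\rceil$.

**Lemma 2.** *Suppose $\|\Delta\|_2=1$ and more than $m_0$ qubits are available. There are disjoint sets of $t_0$ and $t$ available qubits, with $t\ge\rho L^3$ and $t_0\le t/(L-1)$, such that the following holds.*

*Some block $\Delta_z$, obtained by splitting the first set, has $\|\Delta_z\|_2^2\ge4^{-t_0}/2$. In some product basis of the second set, both marginals of the distribution $\|(\Delta_z)_{xy}\|_2^2/\|\Delta_z\|_2^2$ have $\mathrm{KL}\le2t/L^2$.*

*Proof.* We split qubits successively. Let $\Delta'$ be the current random block. For an unsplit qubit $i$, let $u_i$ and $u_i'$ be its Bloch vectors in the normalised states $\Delta'\Delta'^\dagger$ and $\Delta'^\dagger\Delta'$. Both are martingales while other qubits are split.

Proceed in rounds $j=0,1,\dots$. At the start of a round, let $z$ be the history of outcomes. For each unsplit available qubit choose a unit vector $e_i(z)\in\mathbb R^3$ orthogonal to the current $u_i$ and $u_i'$. These vectors stay fixed during the round.

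Whenever some unsplit available qubit satisfies

$$
\mathbb E\big[(e_i\cdot u_i)^2+(e_i\cdot u_i')^2\big]\le L^{-2},\tag{13}
$$

split it in the eigenbasis of $e_i\cdot\sigma$. The expectation is over the entire history, so the sequence of split qubits is deterministic. The round *succeeds*, and the process stops, once it has split $\rho L^{j+3}$ qubits. It *fails* if before then no qubit satisfies (13).

Suppose a round fails. Both inner products in (13) vanished at its start. Since martingale increments are orthogonal, the round has increased $\mathbb E[|u_i|^2+|u_i'|^2]$ by more than $L^{-2}$ for every available qubit still unsplit. This expectation is at most $2$. The first $2L^2$ rounds split fewer than $m_0$ qubits, so one of them succeeds.

Let $t$ be the length of the successful round, and let $t_0$ be the number of qubits split before it. Summing a geometric series gives $t_0\le t/(L-1)$.

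Let $x$ and $y$ be the row and column outcomes of this round. Given the whole past, $x_i$ has bias $e_i\cdot u_i$. A bit of bias $s$ has entropy at least $\ln2-s^2$. Dropping the earlier column outcomes from the conditioning can only increase entropy. The same reasoning applies to $y$, so the chain rule and (13) give

$$
\mathbb E_z\big[\mathrm{KL}(x\mid z)+\mathrm{KL}(y\mid z)\big]\le t/L^2 .
$$

The bracket is at most $2t/L^2$ with probability at least $1/2$. There are $4^{t_0}$ histories $z$, so one such history has probability $\|\Delta_z\|_2^2\ge4^{-t_0}/2$. ∎

### B.3 Low rank forces weight near the diagonal

**Lemma 3.** *Let $\|\Delta\|_2=1$, $\operatorname{rank}\Delta\le r$ and $t\ge\rho L^3$. Suppose that, in a product basis of $t$ qubits, both marginals of $\|\Delta_{xy}\|_2^2$ have $\mathrm{KL}\le2t/L^2$. Then*

$$
\sum_{x,y}(2/L)^{|x-y|}\|\Delta_{xy}\|_2\ge\frac1{\sqrt{2r}}\exp\left(-\frac{3\sqrt2\,t\ln L}{L}-\frac t{L^2}\right).
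$$

*Proof.* **Step 1: truncation.** Let $p$ be the row marginal, and set $s=4(2t/L^2+1)$. The positive part of $\ln(2^tp(x))$ has $p$-expectation at most $\mathrm{KL}(p)+1$. So the rows with $p(x)>e^s2^{-t}$ have total mass at most $1/4$. The same holds for columns.

Set the heavy rows and columns to zero, and call the result $\tilde\Delta$. It has rank at most $r$, and $\nu:=\|\tilde\Delta\|_1\ge\|\tilde\Delta\|_2\ge1/\sqrt2$. A singular value decomposition gives

$$
\tilde\Delta=\nu XY^\dagger,\qquad X^\dagger X=Y^\dagger Y=S,
$$

where $S$ is a positive definite matrix of trace one and size at most $r$. With $P_x$ the basis projectors, define

$$
f(x)=2^tX^\dagger P_xX,\qquad g(y)=2^tY^\dagger P_yY.
$$

In the rest of this proof, $\mathbb E$ is the uniform average over $\{0,1\}^t$. We have

$$
\mathbb Ef=\mathbb Eg=S,\qquad\operatorname{Tr}f(x)g(y)=4^t\|\tilde\Delta_{xy}\|_2^2/\nu^2.\tag{14}
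$$

**Step 2: an entropy bound.** Let $\mu(x)=2^{-t}\operatorname{Tr}f(x)$ and $\theta=1/(2rt)$. Let $\Pi$ project onto the range of $\tilde\Delta$. The arithmetic–geometric mean inequality, applied to the singular values, gives $XX^\dagger\le\tilde\Delta\tilde\Delta^\dagger/\theta+\theta\Pi$. Thus

$$
\mu(x)\le e^s2^{-t}/\theta+\theta\operatorname{Tr}(P_x\Pi).
$$

Whenever $\mu(x)>2e^s2^{-t}/\theta$, this forces $\mu(x)\le2\theta\operatorname{Tr}(P_x\Pi)$. These $x$ have total $\mu$-mass at most $2\theta r=1/t$. Hence $\mathrm{KL}(\mu)\le s+\ln(4rt)+\ln2$.

Using $\operatorname{Tr}f\ln f\le\operatorname{Tr}f\,\ln\operatorname{Tr}f$, we conclude that

$$
\mathcal D:=\mathbb E\operatorname{Tr}f\ln f-\operatorname{Tr}S\ln S\le\mathrm{KL}(\mu)+\ln r\le\frac{8t}{L^2}+4+\ln(8r^2t)\le\frac{9t}{L^2}.\tag{15}
$$

For the last inequality put $\tau=t/L^2\ge L\rho\ge20$. Then $t\le\tau^3$, and $4+\ln(8r^2t)\le6.1+\tau/10+3\ln\tau\le\tau$.

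**Step 3: smoothing and transport.** Define

$$
\bar f(w)=\sum_xL^{-2|x-w|}f(x),\qquad h=\ln\bar f,
$$

and define $\bar g$ in the same way. We have $\bar f>0$ and $\bar f\ge f$. For neighbours $w,w'$ we have $\bar f(w')\ge L^{-2}\bar f(w)$. Operator monotonicity of the logarithm, and convexity of $f\mapsto\operatorname{Tr}f\ln f$, give

$$
\|h(w)-h(w')\|_\infty\le2\ln L,\qquad
\mathbb E\operatorname{Tr}fh\ge\mathbb E\operatorname{Tr}f\ln f\ge\operatorname{Tr}S\ln S.\tag{16}
$$

Let $f_i$ and $h_i$ be the conditional expectations given the first $i$ coordinates. Then $\|h_i-h_{i-1}\|_\infty\le\ln L$. The quantity

$$
\mathcal D_i=\mathbb E\operatorname{Tr}f_i\ln f_i-\mathbb E\operatorname{Tr}f_{i-1}\ln f_{i-1}
$$

is the relative entropy between the states $\bigoplus_w2^{-t}f_i(w)$ and $\bigoplus_w2^{-t}f_{i-1}(w)$. The quantum Pinsker inequality gives $\mathbb E\|f_i-f_{i-1}\|_1\le\sqrt{2\mathcal D_i}$. Since $\sum_i\mathcal D_i=\mathcal D$,

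$$
\mathbb E\operatorname{Tr}fh-\mathbb E\operatorname{Tr}Sh=\sum_i\mathbb E\operatorname{Tr}(f_i-f_{i-1})(h_i-h_{i-1})\le\ln L\,\sqrt{2t\mathcal D}.
$$

Together with (15) and (16), this shows

$$
\mathbb E\operatorname{Tr}S\ln\bar f\ge\operatorname{Tr}S\ln S-3\sqrt2\,t\ln L/L.
$$

The same bound holds for $\bar g$, with the same matrix $S$.

**Step 4: combining rows and columns.** The Golden–Thompson inequality and the Gibbs variational principle give, at every point $w$,

$$
\ln\operatorname{Tr}\bar f\bar g\ge\ln\operatorname{Tr}e^{\ln\bar f+\ln\bar g}\ge\operatorname{Tr}S(\ln\bar f+\ln\bar g)-\operatorname{Tr}S\ln S.
$$

Average over $w$, use $\operatorname{Tr}S\ln S\ge-\ln r$, and apply Jensen's inequality. This yields

$$
\mathbb E\sqrt{\operatorname{Tr}\bar f\bar g}\ge r^{-1/2}\exp(-3\sqrt2\,t\ln L/L).
$$

On the other hand, (14) and subadditivity of the square root give

$$
\mathbb E\sqrt{\operatorname{Tr}\bar f\bar g}\le\frac1\nu\sum_{x,y}\|\tilde\Delta_{xy}\|_2\sum_wL^{-|x-w|-|y-w|}\le\sqrt2\,e^{t/L^2}\sum_{x,y}(2/L)^{|x-y|}\|\Delta_{xy}\|_2.
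$$

Comparing the two bounds proves the lemma. ∎

### B.4 Proof of Lemma 1(a)

We prove by induction on $a+b$ that

$$
\kappa_{a,b}\ge\phi(a,b):=e^{-\beta(a+b)}\,2^{-\min(a,m_0)-\min(b,m_0)}.
$$

If at most $m_0$ qubits are available, remove one at the cost of a factor $2$.

Otherwise take $\|\Delta\|_2=1$ and apply Lemma 2. The blocks $(\Delta_z)_{xy}$ act on at least $t$ fewer qubits than $\Delta$. By induction,

$$
v((\Delta_z)_{xy})\ge e^{\beta t}\phi(a,b)\,\|(\Delta_z)_{xy}\|_2 .
$$

Apply (12) with $\lambda=2/L$, and Lemma 3 to the normalised $\Delta_z$. We obtain

$$
\ln\frac{v(\Delta)}{\phi(a,b)}\ge\beta t-\frac{4t}L-t_0\ln2-\ln(2\sqrt r)-\frac{3\sqrt2\,t\ln L}L-\frac t{L^2}.
$$

Here $t_0\ln2\le0.73\,t/L$ and $\ln(2\sqrt r)\le\rho\le t/L^3$. The right side is at least $\big((6-3\sqrt2)\ln L-5\big)t/L$, which is nonnegative for $L\ge20$. Setting $a=b=k$ finishes the proof. ∎

### B.5 Proof of Lemma 1(b)

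Put $\zeta=1/(8r)$ and $m=2/\zeta^2$. Suppose $n'\ge m$ qubits are available. Choose $m$ disjoint groups of $\ell=\lfloor n'/m\rfloor$ of them. We claim that some group has an adaptive single-qubit measurement, with outcomes $\omega$, such that

$$
\sum_\omega\|\langle\omega|\Delta|\omega\rangle\|_2\ge c_r\|\Delta\|_2,\tag{17}
$$

where $c_r\in(0,1)$ depends only on $r$.

The claim implies the lemma. Each use of (17) removes at least a fraction $1/(2m)$ of the available qubits. So at most $2m\ln k+1$ uses per register leave fewer than $m$ of its qubits. Those cost a factor $2$ each, and therefore $\kappa_{k,k}\ge c_r^{\,4m\ln k+2}4^{-m}$.

To prove (17), normalise $\|\Delta\|_1=1$. Write $\Delta=XY^\dagger$ with $X^\dagger X=Y^\dagger Y=S$, an $r\times r$ density matrix. Partition the $r\times r$ density matrices into $b_r$ cells of Frobenius diameter at most $\zeta$.

We build a random history $h$, one group at a time. It specifies projectors $R_h$ and $R'_h$ on the groups already treated, both initially equal to $\mathbb 1$. Its probability is

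$$
p(h)=\|R_hX\|_2^2\,\|R'_hY\|_2^2 .
$$

Let $\tau_h$ and $\tau'_h$ be the matrices $X^\dagger R_hX$ and $Y^\dagger R'_hY$, normalised to trace one.

On the next group use the tree of [8] for the pair $R_hX$, $R'_hY$. At each node this tree measures along a direction orthogonal to the Bloch vectors of the next qubit in both conditional states. Its outcome $\omega$ is then uniform for each of the two states. Let $\tau_{h\omega}$ and $\tau'_{h\omega}$ be the normalised matrices $X^\dagger R_hP_\omega X$ and $Y^\dagger R'_hP_\omega Y$.

Draw independent uniform outcomes $\omega$ and $\omega'$. Extend $h$ by recording only the cells containing $\tau_{h\omega}$ and $\tau'_{h\omega'}$. Multiply each of $R_h$ and $R_h'$ by the sum of the leaf projectors that lead to its recorded cell. At any step there are at most $b_r^{2m}$ histories.

Both $\tau_h$ and $\tau'_h$ are martingales, and their increments are conditionally independent. Thus at every step

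$$
\mathbb E\operatorname{Tr}\tau_h\tau'_h=\operatorname{Tr}S^2\ge1/r .
$$

Their expected squared Frobenius increments sum to at most $2$ over all $m$ steps. At some step they therefore sum to at most $\zeta^2$.

The updated matrix is an average of the $\tau_{h\omega}$ in one cell, so it lies within $\zeta$ of each of them. At that step, $\mathbb E\|\tau_{h\omega}-\tau_h\|_2\le2\zeta$ for uniform $\omega$, and likewise for $\tau'$. Using the same $\omega$ on both sides, we get

$$
\sum_hp(h)\,\mathbb E_\omega\operatorname{Tr}\tau_{h\omega}\tau'_{h\omega}\ge\frac1r-4\zeta=\frac1{2r}.
$$

Fix the history with the largest term, and measure with its tree. The projectors $R_h$ and $R_h'$ act on other qubits, so

$$
\|\langle\omega|\Delta|\omega\rangle\|_2\ge\|R_h\langle\omega|\Delta|\omega\rangle R'_h\|_2=2^{-\ell}\sqrt{p(h)\operatorname{Tr}\tau_{h\omega}\tau'_{h\omega}}\ge2^{-\ell}p(h)\operatorname{Tr}\tau_{h\omega}\tau'_{h\omega}.
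$$

Sum over $\omega$ and use $\|\Delta\|_2\le1$. This proves (17) with $c_r=1/(2r\,b_r^{2m})$. ∎

## C Proof of Theorem 1

With probability at least $1-\eta$, all $(J+1)n$ instances of (5) hold. We work on this event.

By Cauchy–Schwarz, (7) and Proposition 3,

$$
\operatorname{Tr}\gamma_iK_i=\sum_\omega\frac{\|\langle\omega|\Delta_i|\omega\rangle\|_2^2}{q_i(\omega)}\ge\frac{\kappa^2}{10nr^{3/2}}.
$$

This holds even though $q_i$ is computed after the tree has been chosen.

Since $0\le K_i\le\mathbb 1$, we have $e^{-K_i}\le\mathbb 1-K_i/2$. The Golden–Thompson inequality gives

$$
\operatorname{Tr}e^{-\sum_{j\le i}K_j}\le\Big(1-\tfrac12\operatorname{Tr}\gamma_iK_i\Big)\operatorname{Tr}e^{-\sum_{j<i}K_j}.
$$

The initial trace is $rD\le4^n$. Iterating, and using $n\ge2$, we find

$$
\lambda_{\min}\Big(\sum_{i=1}^JK_i\Big)\ge\frac{J\kappa^2}{20nr^{3/2}}-n\ln4\ge(2-\ln4)\,n\ge1.
$$

In least squares, the error of the fitted values is an orthogonal projection of the error of the data. Proposition 3 therefore gives

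$$
\|\hat A-A\|_2^2\le\sum_i\langle\hat A-A,K_i(\hat A-A)\rangle\le32Jn^3r^{3/2}\delta^2.
$$

Combining this with (6), Proposition 2 and (3),

$$
\|\hat\Phi_{LS}-\Phi\|_2\le\delta+2\|\hat A-A\|_2+3n\sqrt r\,\delta\le16\sqrt{Jn^3r^{3/2}}\;\delta=\epsilon.
$$

Projection onto $\mathcal{CPTP}$ does not increase the distance to $\Phi$. Hence $\|\hat\Phi-\Phi\|_2\le\epsilon$.

The number of channel uses is

$$
O\!\left(Jn\,\frac{r^2D}{\delta^2}\ln\frac2{\eta'}\right)\le F(k,r)\,\frac{d^2}{\epsilon^2}\ln\frac2\eta,\qquad F(k,r):=Cn^9r^8\kappa^{-5},
$$

for an absolute constant $C$. For $C$ large enough we also have $\epsilon/F\le\delta$, so the tail condition in the theorem implies (4).

To obtain (8), take $\eta$ equal to its right side. If this value is at least $1$, there is nothing to prove.

If $\operatorname{rank}\Phi\le r$, then $\hat\Phi-\Phi$ is traceless and has at most $r$ negative eigenvalues. Thus $\|\hat\Phi-\Phi\|_1\le2\sqrt r\,\|\hat\Phi-\Phi\|_2$, as in [2]. This gives (9).

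Finally, take the largest admissible $\kappa$. Lemma 1(b) gives (ii). Lemma 1(a) gives

$$
F\le Cn^9r^8e^{10\beta k}\,4^{5m_0}.
$$

Choose $L$ so that $10\beta\le\frac\alpha2\ln2$. Then $n^9e^{10\beta k}=O_\alpha(d^\alpha)$ and $4^{5m_0}\le(2r)^{O_\alpha(1)}$, which proves (i). Corollary 1 follows from (i) and (ii), because $\alpha$ is arbitrary. ∎

## D Proof of Theorem 2

We use the following consequence of the multivariate van Trees inequality [14]. Let $\Phi_\theta$ be a smooth family with real parameters near $0$, whose derivatives $\partial_j\Phi$ at $0$ are nonzero and mutually orthogonal. Suppose the Fisher information matrix of the $N$ experiments has trace at most $N(I+o(1))$ as $\theta\to0$, uniformly in $N$. Then

$$
\liminf_NN\sup_\theta\mathbb E\|\hat\Phi-\Phi_\theta\|_2^2\ge\frac1I\Big(\sum_j\|\partial_j\Phi\|_2\Big)^2.\tag{18}
$$

To derive it, apply the inequality to the coordinates of $\Phi_\theta$ along the normalised derivatives, with a smooth prior near $0$. Let $N\to\infty$, and then shrink the support of the prior.

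**(a)** We follow the trace argument of Gill and Massar [15]. Take the unitary channels $\exp(i\sum_P\theta_PP)$, where $P$ runs over the $d^2-1$ nontrivial Pauli operators. Their Choi matrices are pure states $|\psi_\theta\rangle\langle\psi_\theta|$. At $\theta=0$, the vectors $\partial_P\psi$ are orthonormal and orthogonal to $\psi$. The matrices $\partial_P\Phi$ are therefore orthogonal, with norm $\sqrt2$.

Any single-use experiment has probabilities $\operatorname{Tr}(T_y\Phi)$, with $T_y\ge0$ and $\sum_y\operatorname{Tr}T_y=d^2$. The trace of its Fisher information is at most

$$
(4+o(1))\sum_y\frac{\|T_y\psi_\theta\|^2}{\langle\psi_\theta|T_y|\psi_\theta\rangle}\le(4+o(1))\,d^2 .
$$

Fisher information adds along an adaptive sequence of experiments. So (18) gives the lower bound $2(d^2-1)^2/(4d^2)\ge d^2/4$.

**(b)** For $x=(x_{\rm out},x_{\rm in})\in\{0,1\}^{n}$ of Hamming weight $|x|$, put $c_x=(3/4)^{n-|x|}(3/2)^{|x|}$. Let

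$$
\Gamma=\sum_xc_x=(81/16)^k,\qquad\Gamma'=\sum_{x_{\rm out}\ne0}c_x=(1-3^{-k})\,\Gamma\ge\tfrac23\Gamma .
$$

For small complex parameters $\theta_x$ and unitaries $V_1,V_2$, define the Kraus operators

$$
C_0=\frac1{\sqrt2}\Big(|0\rangle\langle0|+\sum_{x_{\rm out}\ne0}\theta_xc_x|x_{\rm out}\rangle\langle x_{\rm in}|\Big),\qquad
C_j=\frac1{\sqrt2}V_j\big(\mathbb 1-C_0^\dagger C_0\big)^{1/2}\quad(j=1,2).
$$

They define a channel of rank at most $3$. Because $x_{\rm out}\neq0$, the matrix $C_0^\dagger C_0$ has no term linear in $\theta$. The derivatives of $\Phi$ at $0$ along $\operatorname{Re}\theta_x$ and $\operatorname{Im}\theta_x$ are therefore

$$
\frac{c_x}{2d}\big(|x\rangle\langle0|+|0\rangle\langle x|\big),\qquad\frac{ic_x}{2d}\big(|x\rangle\langle0|-|0\rangle\langle x|\big).
$$

They are mutually orthogonal, and their norms sum to $\sqrt2\,\Gamma'/d$.

In both Pauli scenarios, with fixed or random settings, the information per sample is that of the distribution $3^{-n}\langle\omega|\Phi|\omega\rangle$ on the $6^n$ products of Pauli eigenvectors. At $\theta=0$ its trace is

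$$
I=\frac1{d^2}\sum_{x_{\rm out}\ne0}c_x^2\sum_\omega3^{-n}\,\frac{|\langle\omega|x\rangle|^2\,|\langle\omega|0\rangle|^2}{\langle\omega|\Phi_0|\omega\rangle}.
$$

Choose $V_1$ and $V_2$ independently from the Haar measure. Then $\langle\omega|\Phi_0|\omega\rangle\ge(\xi_1+\xi_2)/(4d)$, where $\xi_1,\xi_2$ are independent $\mathrm{Beta}(1,d-1)$ variables. Their densities are at most $d$, so $\mathbb E\,\xi_j^{-1/2}\le2\sqrt d$. Using $\xi_1+\xi_2\ge2\sqrt{\xi_1\xi_2}$, we get $\mathbb E\,\langle\omega|\Phi_0|\omega\rangle^{-1}\le8d^2$.

After extending the sum to all $x$, it factorises over the qubits:

$$
\mathbb EI\le8\left(\frac9{16}\cdot\frac23+\frac94\cdot\frac13\right)^n=8\left(\frac98\right)^n=\frac{8\Gamma}{d^2}.
$$

Fix $V_1,V_2$ for which $I\le8\Gamma/d^2$ and all outcome probabilities are positive. The information is then continuous at $\theta=0$. Now (18) gives the lower bound $\Gamma'^2/(4\Gamma)\ge\Gamma/9$. ∎
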